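# Generic convergence and resonant wave speeds in space-time finite element methods for distributed hyperbolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Galerkin discretization of tracking-type optimal control problems for the wave equation by continuous finite elements on unstructured simplicial space-time meshes, without stabilization and without a CFL condition. We treat both the $L^2$ and the energy regularization. In contrast to the existing theory of this method, the regularization parameter is fixed, and the error is measured against the optimal state and control. Linear elements can fail to converge on quasi-uniform meshes, but we show that this failure is a rare resonance. On a convex polytope, every quasi-uniform mesh sequence has at most countably many wave speeds at which the error can stay away from zero. On a Lipschitz polytope, and for quasi-uniform meshes with geometrically decreasing size, the method converges for all square integrable targets at almost every wave speed. For regular solutions and elements of degree $k$, the root mean square of the error over the wave speed is $O(h^{k-1/2}|\ln h|^{1/2})$. For $k=1$ this is sharp up to the logarithm. If the wave speed is prescribed, the same convergence results hold with respect to a single parameter that stretches the mesh in time. We also prove a weighted error estimate on arbitrary shape regular meshes.

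**MSC:** 49J20, 49M41, 35L05, 65M60, 65M12, 65M15

## 1 Introduction

We are concerned with the minimization of the cost functional

$$
\mathcal J(y,u)=\frac12\,\|y-y_d\|_{L^2(Q)}^2+\frac{\varrho}{2}\,\|u\|_U^2 \tag{1}
$$

subject to the wave equation

$$
\Box_c y:=\partial_{tt}y-c^2\Delta_x y=u\quad\text{in } Q=\Omega\times(0,T), \tag{2}
$$

with homogeneous initial and Dirichlet boundary conditions. The target $y_d\in L^2(Q)$, the cost parameter $\varrho>0$, and the wave speed $c>0$ are given. The control space $U$ is either $L^2(Q)$ or the dual of the test space of (2). The second choice is called energy regularization.

Löscher and Steinbach [8], and Langer, Löscher, Steinbach and Yang [7], discretize the reduced optimality system by continuous finite elements on an unstructured simplicial mesh of $Q$. This gives the linear system

$$
\begin{bmatrix}\varrho^{-1}A_h & B_h\\ B_h^\top & -M_h\end{bmatrix}
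\begin{bmatrix}\mathbf p_h\\ \mathbf y_h\end{bmatrix}
=\begin{bmatrix}\mathbf 0\\ -\mathbf y_{dh}\end{bmatrix}, \tag{3}
$$

where $B_h$ is the plain Galerkin matrix of $\Box_c$. The regularization matrix $A_h$ and the mass matrix $M_h$ are positive definite. Hence (3) is uniquely solvable on every mesh, however unstable $B_h$ may be.

The analysis in [7, 8] couples $\varrho$ to the mesh size, by $\varrho=h^4$ or $\varrho=h^2$, and bounds the distance of the computed state from the target. In that regime, the Schur complement of (3) is spectrally equivalent to the mass matrix, which leads to optimal solvers [7]. However, the limit as $h\to0$ is then $y_d$, whatever the state equation is. This leaves a basic question open: *does (3) approximate the solution of (1), (2) when $\varrho$ is a given cost?* For elements of degree $k$, the standard argument only gives the bound $O(h^{k-1})$. It says nothing about the linear elements used in [7, 8]. For solutions with singularities at re-entrant corners, it says nothing for any $k$.

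Convergence results for related problems rely on a stable discretization of the wave operator. This can be a time-stepping scheme [9], a tensor product mesh with a CFL condition [13], a test space rich enough for a discrete inf-sup condition [6], or a formulation with residual and jump penalties [2]. None of these mechanisms is present in (3). In fact, we will meet meshes on which $B_h$ has a large kernel for every $c$.

In this paper, we show that the answer is negative in general and positive generically. Let $E_h(c)$ be the combined error in the state and the control. For quasi-uniform meshes, fixed $\varrho$, and a compact interval $I\subset(0,\infty)$, we prove the following for both regularizations.

* If the solution is regular and depends regularly on $c$, then
$$
\int_I E_h(c)^2\,dc\le C\,h^{2k-1}|\ln h|,\qquad \sum_{c\in\mathcal C}E_h(c)^2\le C\,h^{2k-2}
$$
for every set $\mathcal C\subset I$ of speeds that are $h|\ln h|$ apart (Theorem 2). So all these speeds together obey the worst case bound for a single one.
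* If $\Omega$ is convex, a mesh sequence has at most countably many resonant speeds, that is, speeds at which the error stays away from zero for some data. If $\Omega$ is any Lipschitz polytope and the mesh sizes decay geometrically, the method converges for all $y_d\in L^2(Q)$ outside a set of speeds of Hausdorff dimension less than one (Theorem 3).
* For a prescribed speed, the same statements hold with $c$ replaced by a parameter that moves the vertices in time (Theorem 5). The continuous problem is not changed.
* For $k=1$ and $\Omega$ a cube, any countable subset of $I$ can be made resonant (Theorem 6). There are also meshes on which the error is at least of order $h^{1/2}$ for every $c\in I$ (Theorem 7).

Theorems 1 and 4 treat locally refined meshes.

The proofs rest on one observation. Away from the initial and final times, $B_h$ is symmetric and increases with $c$. Its eigenvalues therefore move through zero as $c$ varies, and none of them can stay there. We exploit this by spectral averaging, a tool from the theory of random Schrödinger operators [12, 15]. The initial and terminal conditions destroy the symmetry. We handle them by an artificial absorption that grows towards both ends of the cylinder, and that appears only in the analysis.

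The gain of half an order resembles the result of Scholz [10] for the mixed method for the biharmonic equation. His proof uses the Ritz projection, which is not available for $\Box_c$. Galkowski, Meliani and Spence [4] have shown that the Helmholtz matrix of linear elements is invertible for almost every mesh. That result concerns solvability, whereas the issue here is convergence. Random meshes are used in [1] for error estimation in elliptic problems.

Section 2 fixes the functional analytic setting, and Section 3 describes the discretization. The averaged error estimates are derived in Section 4. Section 5 deals with arbitrary targets, and Section 6 with a prescribed wave speed. Lower bounds are given in Section 7, and Section 8 contains conclusions and open questions. A regularity result is proved in the Appendix.

## 2 Preliminaries and specifications

Let $\Omega\subset\mathbb R^d$, $d=1,2,3$, be a bounded Lipschitz polytope. Set $\Sigma=\partial\Omega\times(0,T)$, $\Sigma_0=\Omega\times\{0\}$, and $\Sigma_T=\Omega\times\{T\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and $\nabla=(\nabla_x,\partial_t)$. The spaces

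$$
X=\{y\in H^1(Q): y=0\text{ on }\Sigma\cup\Sigma_0\},\qquad P=\{q\in H^1(Q): q=0\text{ on }\Sigma\cup\Sigma_T\}
$$

are normed by $\|\nabla\cdot\|$. The bilinear form

$$
b_c(y,q)=\langle\Lambda_c\nabla y,\nabla q\rangle,\qquad \Lambda_c=\operatorname{diag}(c^2,\dots,c^2,-1),
$$

defines an operator $B_c:X\to P^*$. Let $Y_c$ be the completion of $X$ in the norm $\|B_c\cdot\|_{P^*}$. By [14], after rescaling time, $Y_c$ is continuously embedded in $L^2(Q)$, and $B_c:Y_c\to P^*$ is an isomorphism. We keep the notation $b_c$ for the extended form. The embedding and a duality argument give

$$
\|y\|\le C\,\|B_cy\|_{P^*}\quad(y\in Y_c),\qquad
\|\nabla q\|\le C\sup_{0\ne z\in X}\frac{b_c(z,q)}{\|z\|}\quad(q\in P). \tag{4}
$$

The two regularizations are treated together by setting

* $U=L^2(Q)$ and $a(p,q)=\langle p,q\rangle$ for the $L^2$ regularization,
* $U=P^*$ and $a(p,q)=\langle\nabla p,\nabla q\rangle$ for the energy regularization.

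In both cases $\|q\|_A^2=a(q,q)$. The solution of (1), (2) is given by the unique pair $(p,y)\in P\times Y_c$ with

$$
\begin{aligned}
\varrho^{-1}a(p,q)+b_c(y,q)&=0&&\text{for all }q\in P,\\
-b_c(z,p)+\langle y,z\rangle&=\langle y_d,z\rangle&&\text{for all }z\in Y_c,
\end{aligned} \tag{5}
$$

and by $u=-\varrho^{-1}a(p,\cdot)$; see [7, 8]. We write $y_c,p_c$ when the dependence on $c$ matters.

Throughout, $I\subset(0,\infty)$ is a compact interval. Let $Z^m$ be the space of functions whose space-time derivatives up to order $m$ belong to $L^\infty(0,T;L^2(\Omega))$. Let $\phi_i$ be the orthonormal Dirichlet eigenfunctions of $-\Delta_x$, with eigenvalues $\omega_i^2$. There is an $s\in(1/2,1]$, depending only on $\Omega$, such that

$$
\phi_i\in H^{1+s}(\Omega)\quad\text{for all } i, \tag{6}
$$

and one can take $s=1$ if $\Omega$ is convex [3, 5].

The following lemma, proved in the Appendix, verifies the regularity assumptions that we will make for linear elements.

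**Lemma 1.** *Let $\Omega$ be convex, and let $y_d\in H^2(0,T;D)$, where $D=\{v\in H_0^1(\Omega):\Delta_xv\in H_0^1(\Omega)\}$. Then $c\mapsto y_c$ and $c\mapsto p_c$ are Lipschitz continuous from $I$ to $Z^2$, and $\partial_ty_c,\partial_tp_c\in Z^2$.*

## 3 Space-time finite element discretization

Let $\mathcal T_h$ be a conforming, shape regular simplicial mesh of $Q$. Let $h_\tau$ be the diameter of $\tau\in\mathcal T_h$, and let $\mathsf h$ be the function that equals $h_\tau$ on $\tau$. We set $h=\max h_\tau$ and $\underline h=\min h_\tau$, and we assume $h\le1/2$. A family of meshes is quasi-uniform if it is uniformly shape regular and $h/\underline h$ is bounded.

Constants $C$ may depend on $\Omega,T,I,k,\varrho$, on the shape regularity, and on the bound for $h/\underline h$ where quasi-uniformity is assumed. In convergence rates they also depend on the functions being approximated.

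Let $S_h$ be the space of continuous piecewise polynomials of degree $k\ge1$, and let

$$
V_h=\{v\in S_h:v=0\text{ on }\Sigma\},\quad Y_h=S_h\cap X,\quad P_h=S_h\cap P,\quad W_h=Y_h\cap P_h .
$$

We denote the Lagrange interpolation operator by $I_h$. Let $\Pi_h:H^1(Q)\to S_h$ be the Scott–Zhang projection [11], with facets chosen such that $\Pi_hX\subset Y_h$ and $\Pi_hP\subset P_h$. If $\tau^*$ is the patch of elements touching $\tau$, then

$$
\|\nabla(v-\Pi_hv)\|_{L^2(\tau)}\le C\,h_\tau^m\,|v|_{H^{m+1}(\tau^*)},\qquad m=0,\dots,k. \tag{7}
$$

The Galerkin method is to find $(p_h,y_h)\in P_h\times Y_h$ such that

$$
\begin{aligned}
\varrho^{-1}a(p_h,q)+b_c(y_h,q)&=0&&\text{for all }q\in P_h,\\
-b_c(z,p_h)+\langle y_h,z\rangle&=\langle y_d,z\rangle&&\text{for all }z\in Y_h .
\end{aligned} \tag{8}
$$

This is the system (3). With the discrete control $u_h=-\varrho^{-1}a(p_h,\cdot)$, we define the error by

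$$
E_h(c)^2=\|y-y_h\|^2+\varrho\,\|u-u_h\|_U^2=\|y-y_h\|^2+\varrho^{-1}\|p-p_h\|_A^2 .
$$

By (4), $E_h(c)$ also controls the state error that results when $u_h$ is applied to the exact wave equation.

**Lemma 2.** *The system (8) has a unique solution. For all $z_h\in Y_h$ and $q_h\in P_h$,*

$$
E_h(c)\le C\Big[\|y-z_h\|+\|p-q_h\|_A+\sup_{q\in P_h}\frac{b_c(y-z_h,q)}{\|q\|_A}+\sup_{z\in Y_h}\frac{b_c(z,p-q_h)}{\|z\|}\Big]. \tag{9}
$$

*Proof.* Testing (8) with $(p_h,y_h)$ gives $\varrho^{-1}\|p_h\|_A^2+\|y_h\|^2=\langle y_d,y_h\rangle$. This proves uniqueness, and hence existence. Now put $\xi=y_h-z_h$ and $\pi=p_h-q_h$. We test (5) and (8) with $q=\pi$, $z=\xi$. When the equations are added, the terms $b_c(\xi,\pi)$ cancel, and we obtain

$$
\varrho^{-1}\|\pi\|_A^2+\|\xi\|^2=\varrho^{-1}a(p-q_h,\pi)+b_c(y-z_h,\pi)-b_c(\xi,p-q_h)+\langle y-z_h,\xi\rangle .
$$

The Cauchy–Schwarz and triangle inequalities give (9). ∎

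Inserting interpolants into (9) and using an inverse inequality gives the order $h^{k-1}$. To do better, we add a corrector from $W_h$ to the interpolant. For $v\in X+P$ and $g=v-\Pi_hv$, we define

$$
\eta_h(v;c)=\inf_{w\in W_h}\Big[\|g-w\|_A+\sup_{q\in V_h}\frac{b_c(g-w,q)}{\|q\|}\Big].
$$

This is a seminorm in $v$, and it does not depend on $\varrho$. If $y\in X$, then (9), Friedrichs' inequality, and the symmetry of $b_c$ give

$$
E_h(c)\le C\,\big[\eta_h(y;c)+\eta_h(p;c)\big]. \tag{10}
$$

## 4 Averaging over the wave speed

A set $\mathcal C\subset I$ is called $\delta$-separated if its points have mutual distance at least $\delta$. In order to treat integrals and sums together, we write

$$
\|f\|_{I,0}^2=\int_I|f(c)|^2\,dc,\qquad \|f\|_{I,\delta}^2=\sup_{\mathcal C}\ \delta\sum_{c\in\mathcal C}|f(c)|^2\quad(0<\delta\le1),
$$

where the supremum is taken over all $\delta$-separated sets. No constant will depend on $\delta$.

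### 4.1 A problem with absorption

In the next lemma, all forms are extended bilinearly to complex valued functions.

**Lemma 3.** *Let $G\in L^2(Q;\mathbb R^{d+1})$ and $\epsilon>0$. For every $c>0$, there is a unique $e_c\in W_h+\mathrm iW_h$ with*

$$
b_c(e_c,v)-\mathrm i\,(1+c^2)\,\epsilon\,\langle e_c,v\rangle=\langle G,\nabla v\rangle\qquad\text{for all }v\in W_h. \tag{11}
$$

*For $\delta\in[0,1]$, and with $C$ independent of $\epsilon$, the function $\beta(c)=\epsilon\|e_c\|$ satisfies*

$$
\|\beta\|_{I,\delta}^2\le C\,\big(\epsilon+\delta\,\underline h^{-2}\big)\,\|G\|^2. \tag{12}
$$

*Proof.* Fix a real basis of $W_h$. Let $K$, $K_x$ and $M$ be the matrices of $\langle\nabla\cdot,\nabla\cdot\rangle$, $\langle\nabla_x\cdot,\nabla_x\cdot\rangle$ and $\langle\cdot,\cdot\rangle$, and let $\mathbf f$ be the load vector of (11). The matrix of $b_c$ is $(1+c^2)K_x-K$. With $\lambda=(1+c^2)^{-1}$, the coefficient vector of $e_c$ is therefore $\lambda\,\mathbf x(\lambda)$, where

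$$
\mathbf x(\lambda)=L(\lambda)^{-1}\mathbf f,\qquad L(\lambda)=K_x-\lambda K-\mathrm i\epsilon M .
$$

For complex $\lambda$ with $\operatorname{Im}\lambda\ge0$, we have $-\operatorname{Im}(\mathbf x^*L(\lambda)\mathbf x)\ge\epsilon\|\mathbf x\|_M^2$. Hence $L(\lambda)$ is invertible, and

$$
\|L(\lambda)^{-1}\mathbf r\|_M\le\epsilon^{-1}\|\mathbf r\|_{M^{-1}}. \tag{13}
$$

So the rational function $F(\lambda)=\mathbf f^\top\mathbf x(\lambda)$ has no pole in the closed upper half plane. For real $\lambda$, the identity $\overline{F(\lambda)}=\mathbf x(\lambda)^*L(\lambda)\mathbf x(\lambda)$ gives $\operatorname{Im}F(\lambda)=\epsilon\|\mathbf x(\lambda)\|_M^2$. At infinity,

$$
F(\lambda)=-\lambda^{-1}\,\mathbf f^\top K^{-1}\mathbf f+O(|\lambda|^{-2}).
$$

Cauchy's theorem on large half discs now yields

$$
\epsilon\int_{\mathbb R}\|\mathbf x(\lambda)\|_M^2\,d\lambda=\pi\,\mathbf f^\top K^{-1}\mathbf f\le\pi\,\|G\|^2. \tag{14}
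$$

The map $c\mapsto\lambda$ is bi-Lipschitz on $I$, so (12) follows for $\delta=0$.

For real $\lambda,\lambda'$, we have

$$
\mathbf x(\lambda)-\mathbf x(\lambda')=(\lambda-\lambda')\,L(\lambda)^{-1}K\,\mathbf x(\lambda').
$$

The inverse inequality $K\le C_1\underline h^{-2}M$ and (13) show that

$$
\|\mathbf x(\lambda)\|_M\le2\,\|\mathbf x(\lambda')\|_M\qquad\text{if }|\lambda-\lambda'|\le\epsilon\,\underline h^2/C_1 .
$$

If $\mathcal C$ is $\delta$-separated, the corresponding values $\lambda(c)$ are $\delta/C_2$-separated. Let $r=\min\{\epsilon\underline h^2/C_1,\delta/C_2\}$. Averaging over the disjoint intervals $(\lambda(c),\lambda(c)+r)$ gives

$$
\sum_{c\in\mathcal C}\|\mathbf x(\lambda(c))\|_M^2\le\frac4r\int_{\mathbb R}\|\mathbf x(\lambda')\|_M^2\,d\lambda'\le\frac{4\pi}{\epsilon r}\,\|G\|^2 .
$$

Multiplication by $\delta\epsilon^2$ proves (12). ∎

### 4.2 Construction of the corrector

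Problem (11) provides no equation at the nodes of $\Sigma_0\cup\Sigma_T$, whereas the test functions in $\eta_h$ need not vanish there. We therefore have to cut off $e_c$. The absorption must be matched to the cutoff, and the following weights describe how.

A Lipschitz function $\mu:\overline Q\to[0,\infty)$ is an *admissible weight* if

$$
\mu=0\ \text{ on }\Sigma_0\cup\Sigma_T,\qquad|\nabla\mu|\le\mathsf h\ \text{ almost everywhere.} \tag{15}
$$

For the energy regularization, we require in addition that $\mu\le T\mathsf h$. An example is

$$
\mu=\underline h\,\sigma(t),\qquad\sigma(t)=\min\{t,T-t\}. \tag{16}
$$

For a vector field $G$, we set

$$
\|G\|_{\mu,\delta}^2=\int_Q\frac{|G|^2}{\mu+\mathsf h^2}\,dx\,dt+\delta\,\underline h^{-2}\|G\|^2 .
$$

For a family $(G_c)_{c\in I}$, let $[G]_{\mu,\delta}$ be the sum of $\sup_c\|G_c\|_{\mu,\delta}$ and the Lipschitz constant of $c\mapsto G_c$ in this norm.

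**Proposition 1.** *Let $\mu$ be an admissible weight. There are linear maps $\mathcal W_c:L^2(Q;\mathbb R^{d+1})\to W_h$ such that $\mathcal W_cG$ vanishes on every element on which $\mu\equiv0$, and such that the seminorms*

$$
N_c(G)=\|\mathcal W_cG\|_A+\sup_{q\in V_h}\frac{\langle G,\nabla q\rangle-b_c(\mathcal W_cG,q)}{\|q\|}
$$

*satisfy, for every Lipschitz family $(G_c)$ and every $\delta\in[0,1]$,*

$$
\big\|c\mapsto N_c(G_c)\big\|_{I,\delta}\le C\,[G]_{\mu,\delta}. \tag{17}
$$

*The constant does not depend on $\mu$.*

*Proof.* We write $\|\cdot\|_\tau$ for the norm of $L^2(\tau)$. Until the last step, $G$ does not depend on $c$.

*Step 1: decomposition.* Let $\mu_\tau=\min_\tau\mu$. By (15), $\mu_\tau\le\mu\le\mu_\tau+h_\tau^2$ on $\tau$. Let $G_*$ be the restriction of $G$ to the elements with $\mu_\tau<h_\tau^2$. For $j\in\mathbb Z$, let $G_j$ be its restriction to those remaining elements on which $2^j\le\mu_\tau<2^{j+1}$. Then $G=G_*+\sum_jG_j$ is a finite sum, and

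$$
\|\mathsf h^{-1}G_*\|^2+\sum_j2^{-j}\|G_j\|^2\le6\,\|G\|_{\mu,0}^2. \tag{18}
$$

Let $\zeta$ be the continuous piecewise linear function that equals $1$ on $[1,4]$ and vanishes outside $(1/2,8)$. Put $\chi_j=\zeta(2^{-j}\mu)$. Then $\chi_j=1$ on the elements that carry $G_j$, and $\chi_j=0$ wherever $\mu=0$. At each point, at most four of the $\chi_j$ are nonzero.

Let $e_j=e_j'+\mathrm ie_j''$ solve (11) with data $G_j$ and $\epsilon=2^{-j}$. We define

$$
w=\mathcal W_cG=\sum_jI_h(\chi_je_j'),\qquad \beta(c)^2=\sum_j4^{-j}\|e_j\|^2 .
$$

The function $w$ is linear in $G$ and has the asserted support. Lemma 3 and (18) give

$$
\|\beta\|_{I,\delta}^2\le C\sum_j\big(2^{-j}+\delta\underline h^{-2}\big)\|G_j\|^2\le C\,\|G\|_{\mu,\delta}^2. \tag{19}
$$

*Step 2: size of the corrector.* If $\chi_j(z)\ne0$ at a Lagrange node $z$, then $1<2^{1-j}\mu(z)$. Hence

$$
|w(z)|^2\le16\,\mu(z)^2\sum_j4^{-j}|e_j(z)|^2 .
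$$

On each element, the squared $L^2$ norm of a polynomial of degree $k$ is equivalent to $|\tau|$ times the sum of its squared nodal values. Therefore

$$
\|w\|_\tau^2\le C\,\max_\tau\mu^2\,\sum_j4^{-j}\|e_j\|_\tau^2 .
$$

Since (15) implies $\mu\le Th$, we obtain $\|w\|\le C\beta$. If $\mu\le T\mathsf h$, the local inverse inequality also gives $\|\nabla w\|\le C\beta$. Thus $\|w\|_A\le C\beta$ for both regularizations.

*Step 3: the residual.* Let $q\in V_h$ and $q_j=I_h(\chi_jq)$. Then $q_j\in W_h$, and $q_j=q$ on the elements that carry $G_j$. We test the real part of (11) with $q_j$ and sum over $j$. This gives

$$
\begin{aligned}
\langle G,\nabla q\rangle-b_c(w,q)={}&\langle G_*,\nabla q\rangle+(1+c^2)\sum_j2^{-j}\langle e_j'',q_j\rangle\\
&+\sum_j\Big[b_c\big(e_j',I_h(\chi_jq)\big)-b_c\big(I_h(\chi_je_j'),q\big)\Big].
\end{aligned} \tag{20}
$$

The first term on the right is at most $C\|\mathsf h^{-1}G_*\|\,\|q\|$, by the inverse inequality. Comparing nodal values shows that $\sum_j\|q_j\|^2\le C\|q\|^2$. So the second term is at most $C\beta\|q\|$.

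The contribution of an element $\tau$ to the $j$-th bracket does not change if a constant is subtracted from $\chi_j$. Moreover, $\|I_h(\chi v)\|_\tau\le C\|\chi\|_{L^\infty(\tau)}\|v\|_\tau$ for $v\in S_h$. Using the inverse inequality twice, we bound this contribution by

$$
C\,\alpha_{j\tau}\,2^{-j}\|e_j\|_\tau\|q\|_\tau,\qquad
\alpha_{j\tau}:=2^jh_\tau^{-2}\big(\max_\tau\chi_j-\min_\tau\chi_j\big)\le\min\{2,\,2^jh_\tau^{-2}\}.
$$

We claim that $\sum_j\alpha_{j\tau}^2\le C$. The indices with $2^j<4h_\tau^2$ contribute a geometric series. If $2^j\ge4h_\tau^2$ and $\alpha_{j\tau}\neq0$, then $2^{j-1}<\mu<2^{j+3}$ at some point of $\tau$. This forces $2^{j-2}\le\mu_\tau<2^{j+3}$, which is possible for at most five indices. The claim follows.

By the Cauchy–Schwarz inequality in $j$ and $\tau$, the last term of (20) is at most $C\beta\|q\|$. Altogether,

$$
N_c(G)\le C\,\big(\beta(c)+\|\mathsf h^{-1}G_*\|\big).
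$$

Since $\|1\|_{I,\delta}\le C$, the estimates (18) and (19) yield

$$
\big\|c\mapsto N_c(G)\big\|_{I,\delta}\le C\,\|G\|_{\mu,\delta}. \tag{21}
$$

*Step 4: dependence on $c$.* A Lipschitz map into a Hilbert space is the integral of its derivative. If $c_0$ is the left end point of $I$, we therefore have

$$
N_c(G_c)\le N_c(G_{c_0})+\int_IN_c(\partial_rG_r)\,dr .
$$

Minkowski's inequality and (21), applied to $G_{c_0}$ and to each $\partial_rG_r$, give (17). ∎

### 4.3 Error estimates

The first estimate needs only shape regularity.

**Theorem 1.** *Let $\mathcal T_h$ be a shape regular mesh, $\mu$ an admissible weight, and $\delta\in[0,1]$. If $c\mapsto v_c$ is Lipschitz continuous from $I$ to $X$ or to $P$, then*

$$
\big\|c\mapsto\eta_h(v_c;c)\big\|_{I,\delta}\le C\,[\nabla(v-\Pi_hv)]_{\mu,\delta}. \tag{22}
$$

*In particular, if $y_c\in X$ and $p_c\in P$ depend Lipschitz continuously on $c\in I$, then*

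$$
\|E_h\|_{I,\delta}\le C\,\Big([\nabla(y-\Pi_hy)]_{\mu,\delta}+[\nabla(p-\Pi_hp)]_{\mu,\delta}\Big). \tag{23}
$$

*Proof.* Put $g_c=v_c-\Pi_hv_c$ and $G_c=\Lambda_c\nabla g_c$. Then $b_c(g_c,q)=\langle G_c,\nabla q\rangle$ and $[G]_{\mu,\delta}\le C[\nabla g]_{\mu,\delta}$. The choice $w=\mathcal W_cG_c$ gives

$$
\eta_h(v_c;c)\le\|g_c\|_A+N_c(G_c).
$$

Since $\|g_c\|_A\le C\|\nabla g_c\|\le C\|\nabla g_c\|_{\mu,\delta}$, the estimate (22) follows from (17). Then (23) follows from (10). ∎

For a single speed, the standard argument weights the squared interpolation error by $\mathsf h^{-2}$. After averaging, the weight is $(\mu+\mathsf h^2)^{-1}$. On quasi-uniform meshes this gains half an order.

**Theorem 2.** *Let the meshes be quasi-uniform, and let $c\mapsto y_c$ and $c\mapsto p_c$ be Lipschitz continuous from $I$ to $Z^{k+1}\cap X$ and $Z^{k+1}\cap P$, respectively. Then*

$$
\int_IE_h(c)^2\,dc\le C\,h^{2k-1}|\ln h|, \tag{24}
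$$

*and every $h|\ln h|$-separated set $\mathcal C\subset I$ satisfies*

$$
\sum_{c\in\mathcal C}E_h(c)^2\le C\,h^{2k-2}. \tag{25}
$$

*For $k=1$, the regularity hypothesis holds under the assumptions of Lemma 1.*

*Proof.* We use the weight (16). Then $\mu+\mathsf h^2\ge C^{-1}h\,(h+\sigma(t))$, and $h+\sigma(t)$ varies by a bounded factor on each patch. Moreover,

$$
\int_0^T\frac{dt}{h+\sigma(t)}\le C\,|\ln h| .
$$

Summing (7) over the elements therefore gives

$$
\|\nabla(v-\Pi_hv)\|_{\mu,\delta}^2\le C\,h^{2m-2}\big(h|\ln h|+\delta\big)\,\|v\|_{Z^{m+1}}^2,\qquad m=0,\dots,k. \tag{26}
$$

We apply this with $m=k$ to $y_c$, $p_c$, and their difference quotients in $c$. Inserting the result into (23) with $\delta=0$ and $\delta=h|\ln h|$ gives (24) and (25). ∎

**Corollary 1.** *Let $k=1$ in Theorem 2. For every $\varepsilon>0$, the set $\{c\in I:E_h(c)>\varepsilon\}$ is covered by at most $C\varepsilon^{-2}$ intervals of length $2h|\ln h|$.*

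*Proof.* By (25), a maximal $h|\ln h|$-separated subset of this set has at most $C\varepsilon^{-2}$ points. The intervals centred at these points cover the set. ∎

Thus the number of intervals of bad speeds stays bounded as the number of unknowns grows.

## 5 Convergence for arbitrary targets

We now drop all regularity assumptions on the solution. Let $(\mathcal T_n)$ be a uniformly shape regular sequence of meshes with $h_n\to0$. We fix $k$ and one of the two regularizations, and we write $E_n$ and $\eta_n$.

We say that the method *converges at $c$* if $E_n(c)\to0$ for all $y_d\in L^2(Q)$ and all $\varrho>0$. We call $c$ *resonant* if $\liminf_nE_n(c)>0$ for some $y_d$ and $\varrho$.

Convergence can be tested on the countable set $\mathcal D=\mathcal D_0\cup\mathcal D_T$, where

$$
\mathcal D_0=\{t^m\phi_i(x):m\ge2,\ i\ge1\},\qquad\mathcal D_T=\{(T-t)^m\phi_i(x):m\ge2,\ i\ge1\}.
$$

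**Lemma 4.** *If $\eta_n(v;c)\to0$ for every $v\in\mathcal D$, then the method converges at $c$.*

*Proof.* The map $f\mapsto f''+c^2\omega_i^2f$ is an isomorphism from $\{f\in H^2(0,T):f(0)=f'(0)=0\}$ onto $L^2(0,T)$. The powers $t^m$, $m\ge2$, span a dense subspace of its domain. Hence $\Box_c(\operatorname{span}\mathcal D_0)$ is dense in $L^2(Q)$, and therefore in $U$. In the same way, $\Box_c(\operatorname{span}\mathcal D_T)$ is dense in $L^2(Q)$.

Given $\varepsilon>0$, choose $\tilde y\in\operatorname{span}\mathcal D_0$ and $\tilde p\in\operatorname{span}\mathcal D_T$ with

$$
\|\Box_c\tilde y-u\|_U\le\varepsilon,\qquad\|\Box_c\tilde p-(y-y_d)\|\le\varepsilon .
$$

Integration by parts and (5) give

$$
|b_c(y-\tilde y,q)|\le\varepsilon\|q\|_A\quad(q\in P),\qquad |b_c(z,p-\tilde p)|\le\varepsilon\|z\|\quad(z\in X).
$$

By (4), $\|y-\tilde y\|+\|p-\tilde p\|_A\le C\varepsilon$. Taking for $z_h$ and $q_h$ in (9) the corrected interpolants of $\tilde y$ and $\tilde p$, we obtain

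$$
E_n(c)\le C\,\big[\varepsilon+\eta_n(\tilde y;c)+\eta_n(\tilde p;c)\big].
$$

The last two terms tend to zero, because $\eta_n$ is a seminorm. ∎

### 5.1 Quasi-uniform meshes

**Theorem 3.** *Let $(\mathcal T_n)$ be quasi-uniform.*

*(a) If $\Omega$ is convex, there is a subsequence of meshes along which the method converges at all but countably many $c\in(0,\infty)$. In particular, at most countably many speeds are resonant.*

*(b) Let $\Omega$ be a Lipschitz polytope, and let $h_n\le C\vartheta^n$ for some $\vartheta<1$. Then the set of speeds at which the method does not converge has Hausdorff dimension at most $2-2s<1$, with $s$ from (6). It is therefore a Lebesgue null set, and it has dimension zero if $\Omega$ is convex.*

*Proof.* Let $v=f(t)\phi_i(x)\in\mathcal D$. By (6), extension and mollification give a splitting $\phi_i=\phi'+\phi''$ with

$$
\|\phi'\|_{H^1(\Omega)}\le Ch^s,\qquad\|\phi''\|_{H^2(\Omega)}\le Ch^{s-1}.
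$$

We apply (26) with $m=0$ to $f\phi'$, and with $m=1$ to $f\phi''$. Then (22) yields

$$
\|\eta_h(v;\cdot)\|_{I,\delta}^2\le C\,h^{2s-2}\big(h|\ln h|+\delta\big). \tag{27}
$$

Let $\delta_n=h_n|\ln h_n|$. As in Corollary 1, we conclude that

$$
\{c\in I:\eta_n(v;c)>\varepsilon\}\ \text{ is covered by at most }\ C\varepsilon^{-2}h_n^{2s-2}\ \text{ intervals of length }2\delta_n, \tag{28}
$$

with centres in $I$. Here $C$ depends on $v$ and $I$.

(a) Now $s=1$. For $v\in\mathcal D$ and an integer $l\ge2$, take $I=[1/l,l]$ and $\varepsilon=1/l$. The number of intervals in (28) is bounded in $n$. By a diagonal argument, there is a subsequence along which, for every pair $(v,l)$, this number is eventually constant and all centres converge.

The limits form a countable set $\mathcal R$. Let $c\notin\mathcal R$ and $c\in[1/l,l]$. Since $\delta_n\to0$, the point $c$ eventually lies outside the intervals belonging to $(v,l)$. Hence $\limsup\eta_n(v;c)\le1/l$ along the subsequence. Letting $l\to\infty$, we can apply Lemma 4.

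(b) Take $\varepsilon=1/n$ in (28). If $\eta_n(v;c)\not\to0$, then $c$ belongs to infinitely many of these sets. For every $\alpha>2-2s$, the geometric decay of $h_n$ gives

$$
\sum_nn^2\,h_n^{2s-2}\,\delta_n^{\alpha}<\infty .
$$

So these speeds form a set of $\alpha$-dimensional Hausdorff measure zero. We take the countable union over $v\in\mathcal D$ and $I=[1/l,l]$, and apply Lemma 4. ∎

### 5.2 Locally refined meshes

**Theorem 4.** *Let $\Omega$ be convex, and let $(\mathcal T_n)$ be uniformly shape regular. Suppose that there are admissible weights $\mu_n$ with*

$$
\int_Q\frac{\mathsf h_n^2}{\mu_n+\mathsf h_n^2}\,dx\,dt\to0. \tag{29}
$$

*Then every subsequence of $(\mathcal T_n)$ has a further subsequence along which the method converges at almost every $c\in(0,\infty)$.*

*Proof.* By shape regularity and (15), both $\mathsf h_n$ and $\mu_n+\mathsf h_n^2$ vary by a bounded factor on each patch. For $v\in\mathcal D\subset H^2(Q)$, the estimates (22) and (7) therefore give

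$$
\int_I\eta_n(v;c)^2\,dc\le C\int_Q\frac{\mathsf h_n^2}{\mu_n+\mathsf h_n^2}\,|\nabla^2v|^2\,dx\,dt .
$$

The fraction is bounded by one and tends to zero in measure. Hence the right hand side tends to zero. Along a diagonal subsequence, $\eta_n(v;c)\to0$ for all $v\in\mathcal D$ and almost all $c$. Lemma 4 completes the proof. ∎

**Remark 1.** Condition (29) allows strong local refinement. It holds in each of the following cases.

1. We have $h_n^2/\underline h_n\to0$. Use the weight (16).
2. Almost every point of $Q$ lies in an open ball $B\subset Q$ on which $\max_B\mathsf h_n/\min_B\mathsf h_n$ is bounded in $n$. This permits grading towards edges or towards discontinuities of the target. The functions $(\min_B\mathsf h_n)\operatorname{dist}(\cdot,\mathbb R^{d+1}\setminus B)$ are admissible, and so is their supremum $\mu_n$ over all balls in $Q$. Then $\mathsf h_n^2/\mu_n\to0$ almost everywhere.
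3. The regularization is in $L^2$, and $\mathsf h_n\ge h_n/C$ wherever $\sigma(t)<\ell_n$, with $\ell_n/h_n\to\infty$. Use $\mu_n=C^{-1}h_n\min\{\sigma,\ell_n\}$. Between the two thin end layers, the mesh may be any shape regular mesh.

## 6 A prescribed wave speed

In applications the speed is given, and it may be resonant. However, stretching a mesh in time has the same effect on $B_h$ as changing the speed. To keep $Q$ fixed, we stretch one half of the cylinder and compress the other.

Let $\mathcal T_h^\theta$ be obtained from $\mathcal T_h$ by moving every vertex according to

$$
(x,t)\mapsto\big(x,\ t+\theta\min\{t,T-t\}\big), \tag{30}
$$

without changing the connectivity. If $\sigma_h$ is the piecewise linear interpolant of $\sigma$, then $\mathcal T_h^\theta$ is the image of $\mathcal T_h$ under

$$
F_\theta(x,t)=(x,\ t+\theta\sigma_h(x,t)).
$$

We fix $\theta_0\in(0,1/2]$, depending only on the shape regularity, such that $\theta_0|\nabla\sigma_h|\le1/2$. For $\theta\in\Theta=[-\theta_0,\theta_0]$, the map $F_\theta$ is uniformly bi-Lipschitz, and it maps each segment $\{x\}\times[0,T]$ onto itself. Hence $\mathcal T_h^\theta$ is again a conforming, shape regular mesh of $Q$. We denote the error on this mesh by $E_h^\theta$.

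**Theorem 5.** *Fix any $c>0$, and let the meshes be quasi-uniform. If $y\in X$ and $y,p,\partial_ty,\partial_tp\in Z^{k+1}$, then*

$$
\int_\Theta(E_h^\theta)^2\,d\theta\le C\,h^{2k-1}|\ln h|,\qquad\sum_{\theta\in\mathcal C}(E_h^\theta)^2\le C\,h^{2k-2}
$$

*for every $h|\ln h|$-separated set $\mathcal C\subset\Theta$. Without any regularity of $y$ and $p$, both parts of Theorem 3 hold, under their respective assumptions, for the meshes $\mathcal T_n^\theta$ with $\theta\in\Theta$ in place of the speed.*

*Proof.* Let $v\in X$ or $v\in P$ with $v,\partial_tv\in Z^{k+1}$. We write $\hat z=z\circ F_\theta$ for pulled back functions. Let $g_\theta$ be the Scott–Zhang error of $v$ on $\mathcal T_h^\theta$, where the facets are transported by $F_\theta$. Since $F_\theta$ is affine on each element, we have $\hat g_\theta=\hat v-\Pi_h\hat v$.

Let $Q_+$ and $Q_-$ be the unions of the elements of $\mathcal T_h$ whose patches lie in $\{t\le T/2\}$ and $\{t\ge T/2\}$, respectively. The remaining elements form a set $Q_0\subset\{|t-T/2|\le2h\}$. On the patches belonging to $Q_\pm$, the map $F_\theta$ is a dilation in time by the factor $1\pm\theta$. Therefore

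$$
\int_{F_\theta(Q_\pm)}\Lambda_c\nabla z\cdot\nabla q=\frac1{1\pm\theta}\int_{Q_\pm}\Lambda_{c_\pm}\nabla\hat z\cdot\nabla\hat q,\qquad c_\pm=(1\pm\theta)\,c. \tag{31}
$$

We apply Proposition 1 on $\mathcal T_h$ with the speeds $c_\pm$, the fields

$$
G_\theta^\pm=\mathbf 1_{Q_\pm}\,\Lambda_{c_\pm}\nabla\hat g_\theta,
$$

and the admissible weights $\mu_\pm=\underline h\operatorname{dist}(t,\mathbb R\setminus J_\pm)$. Here $J_+=(0,T/2-2h)$ and $J_-=(T/2+2h,T)$. The resulting correctors $w^\pm$ are supported in $Q_\pm$.

Set $w=(w^++w^-)\circ F_\theta^{-1}$. We use (31) on $Q_\pm$ and the inverse inequality on $Q_0$. For the seminorm on the stretched mesh, this gives

$$
\eta_h^\theta(v;c)\le C\Big[\|\nabla g_\theta\|+h^{-1}\|\nabla g_\theta\|_{L^2(F_\theta(Q_0))}+\sum_\pm N_{c_\pm}(G_\theta^\pm)\Big]. \tag{32}
$$

The set $F_\theta(Q_0)$ lies in a time slab of length $O(h)$. By (7), the first two terms are thus $O(h^{k-1/2})$.

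On the patches belonging to $Q_+$, we have $\hat v(x,t)=v(x,(1+\theta)t)$. Since $\partial_tv\in Z^{k+1}$, this function depends Lipschitz continuously on $\theta$ in the $Z^{k+1}$ norm of the lower half cylinder. The upper half is analogous. The proof of (26) applies to the weights $\mu_\pm$ as well. So (17) and (32) yield

$$
\big\|\theta\mapsto\eta_h^\theta(v;c)\big\|_{\Theta,\delta}^2\le C\,h^{2k-2}\big(h|\ln h|+\delta\big).
$$

Together with (10), this proves the two error estimates.

For $v\in\mathcal D$, we estimate the terms of (32) by means of the splitting $\phi_i=\phi'+\phi''$, which does not depend on $\theta$. This gives (27) with $\theta$ in place of $c$. The rest of the proof of Theorem 3 uses only (27) and Lemma 4. ∎

**Remark 2.** Let $k=1$, and let the assumptions of Lemma 1 hold. Draw one number $\theta$ uniformly from $\Theta$, and move the vertices by (30). By Markov's inequality,

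$$
E_h^\theta\le C\,\big(h|\ln h|/\alpha\big)^{1/2}\qquad\text{with probability at least }1-\alpha .
$$

This holds for every given speed and every quasi-uniform mesh. The size, symmetry and sparsity pattern of (3) are unchanged.

## 7 Resonant meshes and lower bounds

In this section, $k=1$, $\Omega=(0,1)^d$, and $\phi(x)=\prod_i\sin(\pi x_i)$. All statements hold for both regularizations.

Suppose that $\kappa\in Y_h$ satisfies $b_c(\kappa,q)=0$ for all $q\in P_h$. Then the second equation of (8) gives $\langle y_h-y_d,\kappa\rangle=0$. For any family of such kernel functions with disjoint supports, Bessel's inequality shows that

$$
\|y-y_h\|^2\ge\sum_\kappa\frac{\langle y-y_d,\kappa\rangle^2}{\|\kappa\|^2}. \tag{33}
$$

Both constructions below start from the Kuhn triangulation of a tensor product grid. In coordinates $\xi\in[0,1]^{d+1}$ on a cell, its simplices are

$$
1\ge\xi_{\pi(1)}\ge\dots\ge\xi_{\pi(d+1)}\ge0,
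$$

where $\pi$ runs through all permutations.

### 7.1 Resonant speeds

**Theorem 6.** *Let $k=1$ and $\Omega=(0,1)^d$.*

*(a) For every $c>0$, there is a quasi-uniform mesh sequence such that, for all $y_d\in L^2(Q)$ and $\varrho>0$,*

$$
\liminf_{h\to0}\|y-y_h\|^2\ge\tfrac12\,\|y-y_d\|^2 .
$$

*(b) For every sequence $(c_j)$ in $I$, there is a quasi-uniform mesh sequence for which all $c_j$ are resonant. The target $y_d=t^2\phi(x)$ exhibits all these resonances, for every $\varrho>0$.*

*Proof.* Part (a) corresponds to a constant sequence $(c_j)$, so we use one construction for both parts.

Let $J_j=[2^{-j}T,2^{1-j}T)$ for $j\ge1$. Take the spatial step $1/n$, and define a time grid by $t_0=0$, $t_1=1/n$, and

$$
t_{i+1}=t_i+\frac1{n\,c_j\sqrt d}\qquad\text{if }t_i\in J_j .
$$

Replace the first point $t_i\ge T$ by $T$, and delete its predecessor. All steps are comparable to $1/n$. We split each Kuhn simplex $S$ of this grid into $d+2$ simplices by inserting its barycentre. The resulting meshes are conforming and quasi-uniform.

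Let $\kappa_S$ be the hat function of the barycentre. On $S$, every $q\in P_h$ is the sum of an affine function and a multiple of $\kappa_S$. Since $\int_S\nabla\kappa_S=0$, the function $\kappa_S$ lies in the kernel as soon as $b_c(\kappa_S,\kappa_S)=0$.

We have $\kappa_S=(d+2)\min_i\lambda_i$, where the barycentric coordinates $\lambda_i$ of $S$ are

$$
1-\xi_{\pi(1)},\quad\xi_{\pi(1)}-\xi_{\pi(2)},\quad\dots,\quad\xi_{\pi(d+1)} .
$$

Each coordinate occurs in exactly two of them. If $\Delta t$ is the local time step, it follows that

$$
b_c(\kappa_S,\kappa_S)=(d+2)\,|S|\sum_i\Lambda_c\nabla\lambda_i\cdot\nabla\lambda_i=2(d+2)\,|S|\,\big(d\,c^2n^2-\Delta t^{-2}\big).
$$

Let $J$ be the union of the $J_j$ with $c_j=c$. The expression above vanishes in all time steps that start in $J$, except possibly the last step of the grid. The union of these steps converges to $J$ in measure. Furthermore,

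$$
\frac{\big(\int_S\kappa_S\big)^2}{\|\kappa_S\|^2}=\frac{d+3}{2(d+2)}\,|S| .
$$

Summing over the simplices in these steps, we find

$$
\sum_S\frac{\langle f,\kappa_S\rangle^2}{\|\kappa_S\|^2}\ \to\ \frac{d+3}{2(d+2)}\,\|f\|_{L^2(\Omega\times J)}^2 .
$$

This holds for $f\in C(\overline Q)$ by uniform continuity, and then for all $f\in L^2(Q)$ by density and Bessel's inequality. By (33),

$$
\liminf_{h\to0}\|y-y_h\|^2\ge\tfrac12\,\|y-y_d\|_{L^2(\Omega\times J)}^2 .
$$

For a constant sequence we have $J=(0,T)$, which proves (a).

For $y_d=t^2\phi$, the state is $y=\hat y(t)\phi(x)$. The coefficient $\hat y$ solves the constant coefficient system of the Appendix with polynomial data, so it is analytic. If $y=y_d$ on $\Omega\times J$, then $y=y_d$ in all of $Q$. By (5), this gives $p=0$ and then $y=0$, which is a contradiction. This proves (b). ∎

**Remark 3.** Passing to a subsequence in Theorem 3(a) is necessary. Fix $\varrho$ and $y_d=t^2\phi$. By continuity, $\alpha=\min_{c\in I}\|y_c-y_d\|$ is positive. Let $(c_n)$ be dense in $I$. Theorem 6(a) provides a quasi-uniform sequence with $h_n\le2^{-n}$ and $E_n(c_n)>\alpha/2$. Each $E_n$ is continuous in $c$. By Baire's theorem, $\limsup_nE_n(c)\ge\alpha/2$ on a dense $G_\delta$ subset of $I$. This set is uncountable, although it has Hausdorff dimension zero by Theorem 3(b).

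### 7.2 Sharpness of the order one half

**Theorem 7.** *Let $k=1$ and $\Omega=(0,1)^d$. There is a quasi-uniform mesh sequence with the following property. For every $\varrho>0$ and every $I$, there is a target satisfying the assumptions of Lemma 1 such that*

$$
\|y-y_h\|\ge C^{-1}h^{1/2}\qquad\text{for all }c\in I\text{ and all sufficiently small }h .
$$

*Proof.* Take the Kuhn triangulation with steps $1/n$ in space and $\Delta t=T/n$ in time. In each cell of the top layer, choose the same simplex having a facet on $\Sigma_T$, and split it by inserting the barycentre of that facet. The mesh remains conforming. The space $P_h$ does not change, because the new vertices lie on $\Sigma_T$.

We extend the mesh periodically in $x$. For $m\in\mathbb Z^d$, let $\varphi_m$ and $\psi_m$ be the hat functions of the unsplit mesh at $(m/n,T)$ and $(m/n,T-\Delta t)$. Let $\gamma_m$ be the hat function of the new vertex in cell $m$. Define

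$$
\kappa=n^{d-1}\sum_m\big[\,b_c(\gamma_0,\psi_m)\,\varphi_m-b_c(\varphi_0,\psi_m)\,\gamma_m\,\big].
$$

This function is uniformly bounded, and it is supported in a bounded number of cells of the top layer. By translation invariance, $b_c(\kappa,\psi_l)$ is $n^{d-1}$ times

$$
\sum_mb_c(\gamma_0,\psi_m)\,b_c(\varphi_0,\psi_{l-m})-\sum_mb_c(\varphi_0,\psi_m)\,b_c(\gamma_0,\psi_{l-m})=0 .
$$

All other basis functions of $P_h$ vanish on the top layer. Hence the translates of $\kappa$ away from $\Sigma$ are kernel functions, for every $c$.

On the top layer, $\sum_m\psi_m=(T-t)/\Delta t$. Therefore

$$
\sum_mb_c(z,\psi_m)=\frac1{\Delta t}\int z(x,T)\,dx\qquad\text{for }z=\varphi_0,\ \gamma_0 .
$$

The integrals of $\varphi_0$ and $\gamma_0$ over the plane $t=T$ are $n^{-d}$ and $n^{-d}/(d+1)!$. Their space-time integrals are these numbers multiplied by $\Delta t/2$ and $\Delta t/(d+2)$, respectively. It follows that

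$$
\int\kappa\,dx\,dt=\frac{n^{-d-1}}{(d+1)!}\Big(\frac12-\frac1{d+2}\Big)>0,\qquad\|\kappa\|^2\le C\,n^{-d-1}. \tag{34}
$$

Now let $y_d=(t/T)^r\phi(x)$ with an integer $r$, and write $y=\hat y(t)\phi(x)$. By (36) below, $\max|\hat y|\le C\|(t/T)^r\|_{L^2(0,T)}$ uniformly for $c\in I$. We fix $r$ so large that $|\hat y|\le1/2$.

Then $y_d-y$ has a positive lower bound on $[1/4,3/4]^d\times\{T\}$. By (36), it is also Lipschitz continuous in $\overline Q$. Both properties are uniform in $c\in I$.

For large $n$, there are at least $n^d/C$ translates of $\kappa$ with disjoint supports over $[1/4,3/4]^d$. By (34) and the Lipschitz continuity, each of them satisfies

$$
\langle y_d-y,\kappa\rangle\ge n^{-d-1}/C .
$$

Hence (33) gives $\|y-y_h\|^2\ge1/(Cn)$. ∎

## 8 Conclusion and outlook

We have analyzed the unstabilized space-time Galerkin method for distributed control of the wave equation with a fixed cost parameter. Unique solvability on every mesh does not imply convergence. At a resonant speed, the error of linear elements can be comparable to the entire tracking error. On the other hand, a quasi-uniform mesh sequence on a convex polytope has at most countably many such speeds. For regular solutions, the averaged order is $k-1/2$ up to a logarithm, and one random stretching of the mesh recovers this order in mean square for any prescribed speed. No stability property of the discrete wave operator was used.

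Several questions remain open. We have shown sharpness only for $k=1$, and we do not know whether the logarithm is necessary. Nor do we know whether condition (29) can be dropped. The constants in our error estimates depend on $\varrho$, and the solvers of [7] are designed for $\varrho$ coupled to $h$, so a fast solver for (3) with fixed $\varrho$ is still needed. Finally, an extension to pointwise control constraints seems to require bounds for the residual of the corrector in a norm stronger than $L^2(Q)$.

## Appendix

We prove Lemma 1. Fix an eigenfunction $\phi=\phi_i$, and set $\omega=\omega_i$ and $\mathcal L=d^2/dt^2+c^2\omega^2$. For $f,g\in C[0,T]$, consider the system

$$
\varrho^{-1}a(p,q)+b_c(y,q)=\langle f\phi,q\rangle,\qquad b_c(z,p)=\langle y+g\phi,z\rangle\qquad(q\in P,\ z\in X), \tag{35}
$$

with $y=\hat y(t)\phi(x)$ and $p=\hat p(t)\phi(x)$. The second equation reads

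$$
\mathcal L\hat p=\hat y+g,\qquad\hat p(T)=\hat p'(T)=0 .
$$

For the $L^2$ regularization, the first equation reads

$$
\mathcal L\hat y=f-\varrho^{-1}\hat p,\qquad\hat y(0)=\hat y'(0)=0 .
$$

For the energy regularization, we put $\hat v=\hat y-\varrho^{-1}\hat p$, and it reads

$$
\mathcal L\hat v=f-\varrho^{-1}(1+c^2)\,\omega^2\hat p,\qquad\hat v(0)=-\varrho^{-1}\hat p(0),\quad\hat v'(0)=0 .
$$

In the following, norms without a subscript are those of $L^2(0,T)$. Constants are independent of $\omega\ge\omega_1$ and of $c\in I$.

Duhamel's formula gives $\omega|\hat p|+|\hat p'|\le C(\|\hat y\|+\|g\|)$ on $[0,T]$. Testing (35) with $(p,y)$ gives $\|\hat y\|^2\le\|f\|\,\|\hat p\|+\|g\|\,\|\hat y\|$. Together, these imply

$$
\|\hat y\|\le C\big(\omega^{-1}\|f\|+\|g\|\big).
$$

In particular, this linear two point boundary value problem has at most one solution, and hence exactly one. Applying Duhamel's formula to $\hat y$ or to $\hat v$, we obtain

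$$
|\hat y^{(m)}|+\omega\,|\hat p^{(m)}|\le C\,\omega^m\big(\omega^{-1}\|f\|+\|g\|\big)\quad\text{on }[0,T],\qquad m=0,1. \tag{36}
$$

By the differential equations, (36) also holds for $m=2$, with maximum norms on the right. If $f=0$ and $g\in C^1[0,T]$, one more differentiation gives (36) for $m=3$, with $\|g\|_{C^1}$ on the right.

The $i$-th mode of (5) corresponds to $f=0$ and $g=-\hat y_{d,i}$, where $\hat y_{d,i}(t)=\int_\Omega y_d\phi_i\,dx$. The difference of the solutions for two speeds $c$ and $c'$ solves (35) with

$$
f=(c'^2-c^2)\,\omega^2\hat y_{c'},\qquad g=(c'^2-c^2)\,\omega^2\hat p_{c'} .
$$

By (36), these data satisfy

$$
\omega^{-1}\max|f|+\max|g|\le C\,|c-c'|\,\omega\,\|\hat y_{d,i}\|_{C^1}.
$$

Now let $\hat w$ be any of $\hat y$, $\hat p$, their first time derivatives, or their difference quotients in $c$. We have shown that

$$
\sum_{m=0}^2\omega_i^{2-m}\max_{[0,T]}|\hat w^{(m)}|\le C\,\omega_i^3\,\|\hat y_{d,i}\|_{C^1}.
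$$

The right hand side is square summable over $i$, because $y_d\in H^2(0,T;D)$. On a convex domain,

$$
\Big\|\sum_i\alpha_i\phi_i\Big\|_{H^2(\Omega)}^2\le C\sum_i\omega_i^4\,\alpha_i^2 ;
$$

see [5]. Hence the modal series of $y$ and $p$, of their time derivatives, and of their difference quotients converge in $Z^2$, with uniformly bounded sums. The sums of the first two series satisfy (5), since $X$ is dense in $Y_c$. By uniqueness, they are the optimal state and the adjoint state. ∎
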